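# Sampling exponents for certifying system reliability under interval probabilistic inputs with bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box model has $n$ independent inputs, each described by the same finite collection of weighted intervals. We ask how many runs are needed to certify that the lower probability of a desirable state is close to 1. The runs are drawn independently from a piecewise uniform product distribution, and within each input box the unknown density is at most $e^{n\tau}$ times the uniform one. We find the exact exponent $R(\tau)$ of the number of runs as $n\to\infty$. Above it, a lower probability sufficiently near 1 can be told from one bounded away from 1. Below it, no method can tell a value near 1 from a value near 0 for all continuous models. For overlapping intervals and pignistic sampling, $R(\tau)=O(\tau)$. For large $\tau$, the best such sampling distribution has maximum entropy, and its exponent is $\tau$ plus aggregate uncertainty minus nonspecificity.

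*Keywords:* Interval probability; Reliability analysis; Dempster–Shafer theory; Random sets; Sample complexity; Generalized information theory

## 1. Introduction

Suppose that a technical system is represented by an expensive simulation code $f$, and that its state is desirable when the output lies in a box $B_0$. For each of the $n$ inputs, experts supply several intervals with their probabilities. This information determines only an interval $[\underline P,\overline P]$ for the probability of a desirable state. We must judge the system from runs whose inputs we did not choose.

Joslyn and Kreinovich [9] studied the natural estimate of $\underline P$, which discards an input box as soon as a failure is observed in it. They proved that it is eventually exact when $f$ is continuous and the runs are dense. They also pointed out that a realistic problem may have a hundred inputs, and hence $2^{100}$ boxes. Their result leaves open how many runs are needed, and whether some other use of the runs would need far fewer.

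Without a further assumption no number suffices, since a failure region can be arbitrarily small. We therefore fix a resolution $\theta=e^{-n\tau}$, and admit in each box only densities at most $1/\theta$ times the uniform one. For identically described inputs and independent runs, we determine the exponential growth rate of the number of runs needed to certify that the resulting lower probability is near 1.

The answer has two notable consequences. First, when the intervals overlap and are sampled in the usual way, a fixed power of $1/\theta$ suffices. For small $\tau$ this is exponentially fewer runs than the natural estimate needs. Second, for large $\tau$ the optimal exponent is expressed by two basic measures of generalized information theory [10]. This gives their difference an operational meaning.

Our results concern the number of runs, asymptotically in $n$. We do not claim that the tests can be computed efficiently.

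## 2. Probability intervals at finite resolution

### 2.1 Input information

Each input is described by a fixed finite set $\mathcal A$ of closed bounded intervals $a$, of lengths $|a|>0$, with probabilities $p(a)>0$. The endpoints cut the union of the intervals into a finite set $\mathcal X$ of *cells*. Put $W(x|a)=|x|/|a|$ if $x\subseteq a$, and $W(x|a)=0$ otherwise.

The inputs are independent. We use the same letters for boxes $a\in\mathcal A^n$ and cells $x\in\mathcal X^n$, extending $p$ and $W$ by taking products.

A *model* is a continuous map $f$ from $\mathbb R^n$ to a Euclidean space containing the nonempty closed bounded box $B_0$. A point *fails* if its image is outside $B_0$. Let $\varphi(x)$ be the failing fraction of the volume of the cell $x$. The failing fraction of the box $a$ is then
$$T\varphi(a):=\sum_xW(x|a)\varphi(x).$$

### 2.2 Consistent probability measures

A measure is *consistent* if it has the form $\sum_ap(a)P_a$, with $P_a$ a probability measure on the box $a$. The least probability of a desirable state over these measures is $\underline P=\sum_{a:f(a)\subseteq B_0}p(a)$ [9].

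For $0<\theta\le1$, let $\underline P_\theta$ be the least probability when each $P_a$ must have density at most $1/\theta$ relative to the uniform distribution on $a$.

**PROPOSITION 1.** *We have*
$$1-\underline P_\theta=F_\theta(\varphi):=\sum_ap(a)\min\{1,T\varphi(a)/\theta\}.$$
*For each model, $\underline P_\theta=\underline P$ for all sufficiently small $\theta$.*

### 2.3 Runs and tests

A *design* is a positive probability vector $\rho$ on $\mathcal X$, again extended by products. Each input of each run is drawn independently, by choosing a cell from $\rho$ and a uniform point in it. The *pignistic* design is $\rho(x)=\sum_ap(a)W(x|a)$.

A *test* sees the inputs and outputs of $M$ runs, may randomize, and accepts or rejects the system.

### 2.4 Comments

- All proofs are in the Appendix.
- Logarithms are natural. Entropy, mutual information and relative entropy are written $H$, $I$ and $D$. The norm $\|\cdot\|$ is the $\ell^1$ norm.
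- The upper probability at resolution $\theta$ is $F_\theta(1-\varphi)$. Exchanging success and failure in Theorem 2 therefore gives the exponent for testing whether it is near 0.

## 3. Basic sampling results

### 3.1 The exponent

The exponent is defined by a single input. A *scheme* consists of a finite set of labels $u$ and an array $s(u,x)\ge0$ with $\sum_us(u,x)>0$ for each $x\in\mathcal X$. It defines random variables $(A,U,X)$ with law
$$q(a,u,x)=p(a)\,\frac{W(x|a)s(u,x)}{Z(a)},\qquad Z(a)=\sum_{u,x}W(x|a)s(u,x).\tag{1}$$
To the scheme we attach two numbers:
$$c=E\log\frac{q(X|U,A)}{W(X|A)},\qquad g=E\log\frac{q(X|U)}{\rho(X)}.$$
Informally, a sequence of $n$ labels describes a cluster of cells. The cluster occupies a fraction $e^{-nc}$ of a matching box, and a run enters it with probability $e^{-ng}$.

Let $\mathcal S$ be the closed convex hull of all pairs $(c,g)$. It is compact, and the scheme with one label and $s\equiv1$ has $c=0$. Define
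$$R(\tau):=\tau+\max\{g-c:\ (c,g)\in\mathcal S,\ c\le\tau\}.\tag{2}$$
This function is concave, and hence continuous for $\tau>0$.

### 3.2 The threshold

**THEOREM 2.** *Fix $\mathcal A$, $p$, $\rho$ and $\tau>0$.*

*(a) Let $r>R(\tau)$ and $0<\varepsilon<1$. There is $\varepsilon_0>0$ such that, for all large $n$ and each $\theta\in[e^{-n\tau},1]$, some test with at most $e^{nr}$ runs*

- *accepts every model with $\underline P_\theta\ge1-\varepsilon_0$, with probability at least $1-\varepsilon$;*
- *rejects every model with $\underline P_\theta\le1-\varepsilon$, with probability at least $1-\varepsilon$.*

*(b) Let $r<R(\tau)$ and $\theta=e^{-n\tau}$. There are two sequences of random models, with $\underline P_\theta\to1$ in probability for the first and $\underline P_\theta\to0$ for the second, such that the total variation distance between the laws of $\lfloor e^{nr}\rfloor$ runs tends to 0.*

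### 3.3 Comments

- Part (a) decides whether the lower probability is near 1. We do not prove that intermediate values can be estimated to arbitrary additive accuracy with the same exponent.
- The proof is unchanged if the members of $\mathcal A$ are boxes of a fixed dimension. Thus it also covers a fixed group of different inputs repeated $n$ times.
- Bias and consistency of Monte-Carlo estimates of lower expectations are studied in [4,15]. Chatterjee and Diaconis [3] found the sample size required by importance sampling. Theorem 2 concerns all possible uses of the runs, and we know of no earlier result that gives this exponent.
- Take the pignistic design, and keep only schemes with $\sum_us(u,x)=1$. Then (2) becomes $\tau+\max\{I(U;A):I(U;X|A)\le\tau\}$, the common randomness capacity of Ahlswede and Csiszár [1]. The other schemes account for failures located in atypical cells.

## 4. Advanced results

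### 4.1 Overlapping intervals

We say that the intervals *overlap* if any two are linked by a chain of intervals in which consecutive members share a cell.

**THEOREM 3.** *If the intervals overlap and the design is pignistic, there is a constant $C$, depending only on $\mathcal A$ and $p$, such that $R(\tau)<C\tau$ for all $\tau>0$.*

So for each fixed $\tau$ and large $n$, $\theta^{-C}$ runs suffice at resolution $\theta=e^{-n\tau}$. We compare this with the estimate $\underline P_M$ of [8,9], which is the total mass of the boxes containing no failed run. Write $\rho(a)=\sum_{x\subseteq a}\rho(x)$.

**PROPOSITION 4.** *Let $\theta=e^{-n\tau}$ with $\tau>0$, and let $M\le e^{nr}$ with*
$$r<\tau+\sum_{a\in\mathcal A}p(a)\log\frac1{\rho(a)}.$$
*Then there are models with $\underline P=\underline P_\theta=0$ for which $\underline P_M\to1$ in probability.*

The sum is positive whenever there are two different intervals. In the setting of Theorem 3, the estimate $\underline P_M$ therefore needs exponentially more runs than necessary when $\tau$ is small. The same holds for importance sampling estimates of $T\varphi(a)$, since these also vanish on a box containing no failed run.

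### 4.2 Fine resolution

Let $AU$ be the largest differential entropy of a consistent distribution of one input, and let $GH=\sum_{a\in\mathcal A}p(a)\log|a|$. These are the interval forms of aggregate uncertainty [7] and of the generalized Hartley measure of nonspecificity [5].

**THEOREM 5.** *If $\tau\ge\max_{x\subseteq a}\log(|a|/|x|)$, then*
$$R(\tau)=\tau+\sum_{a\in\mathcal A}p(a)\max_{x\subseteq a}\log\frac{|x|}{\rho(x)}-GH.$$
*The minimum over designs is $\tau+AU-GH$. It is attained only by the consistent distribution of maximum entropy.*

If we could choose the runs, $O(1/\theta)$ of them would suffice at any fixed accuracy: we would draw a bounded number of boxes and sample within each. Thus $AU-GH$, Klir's generalized Shannon entropy [10], is the extra exponent paid for using independent runs.

For example, take $[0,2]$ and $[1,3]$ with equal masses, and $\tau\ge\log2$. The pignistic design has exponent $\tau+\log2$. The uniform design is optimal, with exponent $\tau+\log(3/2)$.

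### 4.3 Output tolerance

For Lipschitz models, the bound on densities can be replaced by a tolerance on the outputs. As in [9], let $B_\alpha$ be $B_0$ enlarged by $\alpha$ on every side.

**COROLLARY 6.** *Suppose that the intervals have length at most $\ell$, that $f$ is $L$-Lipschitz in the maximum norms, and that $0<\alpha<L\ell$. Put $\tau=\log(L\ell/\alpha)$ and $\theta=e^{-n\tau}$. With probability at least $1-\varepsilon$, the test of Theorem 2(a) accepts if $\underline P\ge1-\varepsilon_0$, and rejects if the lower probability of $B_\alpha$ is at most $1-\varepsilon$.*

We do not claim optimality within this smaller class of models.

## 5. Short descriptions for large numbers of inputs

At the threshold, a typical box may contain no run at all. A test must then infer its failing fraction from runs in other boxes. The following theorem makes this possible. It says that the distribution which an unknown model induces on the boxes splits into a few parts, each close to a member of a family of controlled size. The variable $\omega$ will stand for the unknown model.

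**THEOREM 7.** *For every $\epsilon>0$ there is a constant $N_0$ such that the following holds for large $n$. Let $\omega$ take finitely many values, and let $(\omega,X,A)$, with $X\in\mathcal X^n$ and $A\in\mathcal A^n$, have a law*
$$Q(\omega,x,a)=s(\omega,x)W(x|a)t(a),$$
*where $s\ge0$, $\sum_\omega s(\omega,x)>0$ for all $x$, and $A$ has law $p$. Then there exist*

- *a function $B\ge0$ of $(\omega,X,A)$ with at most $N_0$ values,*
- *for each value $b$, a family $\mathcal F_b$ of at most $\exp(e^b)$ subprobability measures on $\mathcal A^n$,*
- *a point $(c,g)\in\mathcal S$,*

*such that*
$$\sum_bE\min_{\ell\in\mathcal F_b}\|Q(A=\cdot\,,B=b\mid\omega)-\ell\|=o(1),\tag{3}$$
$$nc\le E\log\frac{Q(X|\omega,A)}{W(X|A)}+\epsilon n,\qquad EB+E\log\frac{Q(X|\omega)}{\rho(X)}\le ng+\epsilon n.\tag{4}$$
*The term $o(1)$ is uniform in $Q$.*

The families come from trees of sampled cells, with one level for each block of inputs. Within a block, the inputs are nearly independent given the rest, and a low-rank approximation extends the sampled information to all boxes.

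Several ingredients have well-known antecedents: approximating output distributions by sampling [6], removing dependence by revealing random coordinates [12], spectral truncation [11], and selection from a finite family of sets [16]. The lower bound uses moment matching, as in [13].

## Appendix: Proofs

The proof of Theorem 7 comes last and uses none of the other results.

### Proposition 1

The failure probability under $P_a$ is at most $\min\{1,T\varphi(a)/\theta\}$. This value is attained by a density that is constant on the failing part of $a$ and constant on the rest. The failing set is open, so every box that meets it has $T\varphi(a)>0$. There are finitely many boxes, which gives the second statement. ∎

### Theorem 2(a)

Fix $r_1$ with $R(\tau)<r_1<r$. For a small $\varepsilon_0$, put
$$\theta_0=\varepsilon_0^{1/2}\theta,\qquad\theta_1=\varepsilon_0^{1/4}\theta,\qquad\psi=\varphi+\theta_0(1-\varphi).$$
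From each run we retain only its cell and whether it failed. A *batch* consists of $\lceil e^{nr_1}\rceil$ runs in which each success is relabeled as a failure with probability $\theta_0$. So a run of a batch in cell $x$ shows a failure with probability $\psi(x)$.

**LEMMA 8.** *There is $\beta_1>0$ such that the following holds for sufficiently small $\varepsilon_0$ and large $n$. Let $\varphi:\mathcal X^n\to[0,1]$ be random with finitely many values. Put $Y=E\,T\psi$, and suppose that $p\{Y\ge\theta_1\}\ge\varepsilon/8$. Then:*

*(i) $\sum_x\rho(x)E\varphi(x)\ge e^{-nr_1}$.*

*(ii) If always $F_\theta(\varphi)\le\varepsilon_0$, and $Y'$ is the conditional expectation of $T\psi$ given one batch, then $E\sum_ap(a)|Y'(a)/Y(a)-1|\ge\beta_1$.*

*Proof.* Choose $r_2$ and $\xi,\epsilon>0$ with $R(\tau+\epsilon)+2\epsilon<r_2$ and $(1+\xi)r_2<r_1$. Put $n'=\lfloor(1+\xi)n\rfloor$, take $N_0$ from Theorem 7, and define $\beta>0$ by
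$$4\beta=1-\frac{R(\tau+\epsilon)+2\epsilon}{r_2}.$$

*Step 1: covering most boxes.* For an injection $e:\{1,\dots,n\}\to\{1,\dots,n'\}$ and $a\in\mathcal A^{n'}$, write $a_e=(a_{e(1)},\dots,a_{e(n)})$. Let $a$ have letter counts $k'$, and let $a^\circ\in\mathcal A^n$ have letter counts $k$. For uniform $e$,
$$\Pr(a_e=a^\circ)=p(a^\circ)\,\frac{\mathrm{Mult}_{n'-n}(k'-k)}{\mathrm{Mult}_{n'}(k')},$$
where Mult denotes multinomial probabilities with parameter $p$.

By Stirling's formula, the fraction is bounded below by a positive constant when $k$ and $k'$ are within a fixed multiple of $\sqrt n$ of their means. Take this multiple so large that the excluded $a^\circ$ have mass at most $\varepsilon/16$, and the excluded $a$ have mass at most $\beta/2$. For every remaining $a$, the probability that $Y(a_e)\ge\theta_1$ is bounded below. Random choice therefore gives injections $e_1,\dots,e_{N_1}$ such that
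$$\bar Y(a):=\frac1{N_1}\sum_jY(a_{e_j})\ge\frac{\theta_1}{N_1}$$
outside a set of mass $\beta$. The constant $N_1$ does not depend on $n$ or $\varepsilon_0$. Consequently,
$$\sum_ap(a)\min\{1,2\theta_0/\bar Y(a)\}\le\beta+2N_1\varepsilon_0^{1/4}.\tag{5}$$
Also $\bar Y\ge\theta_0\ge e^{-n'\tau}$ everywhere, for large $n$.

*Step 2: applying Theorem 7.* We work with $n'$ inputs. Let $\omega=(j,\varphi)$, with $j$ uniform and independent of $\varphi$, and call its law $\pi$. Put $\psi_\omega(x)=\psi(x_{e_j})$ and
$$Q(\omega,x,a)=\pi(\omega)\psi_\omega(x)W(x|a)\frac{p(a)}{\bar Y(a)},$$
$$\nu_\omega(a)=p(a)\frac{T\psi_\omega(a)}{\bar Y(a)},\qquad w(x)=\sum_a\frac{p(a)W(x|a)}{\bar Y(a)\rho(x)}.$$
Then $A$ has law $p$ under $Q$. Moreover, $Q(\omega,a)=\pi(\omega)\nu_\omega(a)$ and $Q(\omega,x)=\pi(\omega)\psi_\omega(x)\rho(x)w(x)$.

Let $\Delta=E_Q\log(\|\nu_\omega\|/\psi_\omega(X))$. This is nonnegative, since $\|\nu_\omega\|=Q(\omega)/\pi(\omega)$ and $\psi\le1$. Direct substitution gives
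$$E_Q\log\frac{Q(X|\omega,A)}{W(X|A)}=E_Q\log\frac1{\bar Y(A)}-I(\omega;A)-\Delta\le n'\tau-\Delta,$$
$$E_Q\log w(X)=E_Q\log\frac{Q(X|\omega)}{\rho(X)}+\Delta.$$
By (4), we get $c\le\tau+\epsilon$ and
$$E_Q(B+\log w(X))\le n'(g-c+\tau+2\epsilon)\le n'(R(\tau+\epsilon)+\epsilon).$$
Since $Q(x)\le\rho(x)w(x)$, the negative part of $\log w(X)$ has mean at most 1. Markov's inequality now yields
$$Q\{B+\log^+w(X)\le n'r_2\}\ge4\beta.\tag{6}$$

Using $\psi\le\theta_0+\varphi$ and (5), we obtain
$$4\beta\le Q\{w(X)\le e^{n'r_2}\}\le\beta+2N_1\varepsilon_0^{1/4}+e^{n'r_2}\sum_x\rho(x)E\varphi(x).$$
This proves (i).

*Step 3: small sets of boxes.* Put $C_1=2N_0N_1/\beta$ and $C_2=2N_0C_1/\beta$. Under the hypothesis of (ii), $T\psi_\omega\le2\theta_0$ outside a set of $p$-mass $\varepsilon_0^{1/2}$, for each $\omega$. Hence, by (5),
$$Q\{\nu_\omega(A)\le C_2p(A)\}\le\beta+2N_1\varepsilon_0^{1/4}+C_2\varepsilon_0^{1/2}.\tag{7}$$
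Let $\ell_{\omega,b}$ attain the minimum in (3), and put
$$G_{\omega,b}=\{a:\ \|\nu_\omega\|\,\ell_{\omega,b}(a)>C_1p(a)\}.$$
Then $E_\pi\,p(G_{\omega,b})\le1/C_1$.

By (3), $\ell_{\omega,B}(A)\ge\frac12Q(A,B|\omega)$ with $Q$-probability $1-o(1)$. On this event, $A\notin G_{\omega,B}$ implies $Q(B|\omega,A)\nu_\omega(A)\le2C_1p(A)$. The event $Q(B|\omega,A)\le2C_1/C_2$ has probability at most $2N_0C_1/C_2=\beta$. Together with (7), this gives $Q\{A\notin G_{\omega,B}\}\le3\beta$ for small $\varepsilon_0$ and large $n$.

So by (6), some fixed value $b\le n'r_2$ satisfies
$$Q\{A\in G_{\omega,b},\ w(X)\le e^{n'r_2-b}\}\ge\beta/N_0.\tag{8}$$

*Step 4: finding such a set from a batch.* Let $\mathcal G$ consist of all sets $\{\ell>\lambda p\}$ with $\ell\in\mathcal F_b$ and $\lambda>0$. Then $\log|\mathcal G|\le e^b+O(n)$. For $G\in\mathcal G$ define
$$S_G(x)=1\{w(x)\le e^{n'r_2-b}\}\sum_{a\in G}\frac{p(a)W(x|a)}{\bar Y(a)\rho(x)},\qquad v_\omega(G)=\sum_x\rho(x)\psi_\omega(x)S_G(x).$$
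We have $0\le S_G\le e^{n'r_2-b}$ and $v_\omega(G)\le\nu_\omega(G)$. The left side of (8) equals $E_\pi v_\omega(G_{\omega,b})$.

Given $j$, place each run of the batch in the coordinates $e_j$, and fill the other coordinates independently from $\rho$. The average $\hat v(G)$ of $S_G$ times the failure indicator has mean $v_\omega(G)$. Bernstein's inequality and a union bound give
$$E\big[\max_G|\hat v(G)-v_\omega(G)|\ \big|\ \omega\big]=O\big(\sqrt{\delta_n\|\nu_\omega\|}+\delta_n\big),$$
where $\delta_n=e^{n'r_2-b-nr_1}\log(2|\mathcal G|)\to0$. As $E_\pi\|\nu_\omega\|=1$, the unconditional mean is $o(1)$.

Let $\hat G$ maximize $\hat v(G)-N_1p(G)$. Comparing it with $G_{\omega,b}$, we find
$$E[\nu_\omega(\hat G)-N_1p(\hat G)]\ge\frac\beta{N_0}-\frac{N_1}{C_1}-o(1)=\frac\beta{2N_0}-o(1).$$
Given $j$, the batch and the filling, the mean of $\nu_\omega(a)$ is $p(a)Y'(a_{e_j})/\bar Y(a)$. Since $Y(a_{e_j})\le N_1\bar Y(a)$, the left side above is at most
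$$E\sum_ap(a)\frac{|Y'(a_{e_j})-Y(a_{e_j})|}{\bar Y(a)}\le N_1E\sum_{a\in\mathcal A^n}p(a)\Big|\frac{Y'(a)}{Y(a)}-1\Big|.$$
This proves (ii) with $\beta_1=\beta/(3N_0N_1)$. ∎

We now construct the test, requiring also that $\varepsilon_0^{1/4}\le\varepsilon^2/16$. First fix a finitely supported prior on functions with $F_\theta(\varphi)\le\varepsilon_0$. Let $Y_k$ be the posterior mean of $T\psi$ after $k$ batches, and let $G_k=\{a:Y_k(a)<\theta_1\}$.

The quantity $\sum_ap(a)\log Y_k(a)$ is a supermartingale with values in $[\log\theta_0,0]$. Whenever $p(G_k)\le1-\varepsilon/8$, its conditional expected decrease is at least $\beta_1^2/2$, by Lemma 8(ii) for the posterior and Pinsker's inequality. Since $\log(1/\theta_0)=O(n)$, there is a fixed $k<n^2$ for which this event has probability $O(1/n)$.

The test reads $k$ batches. It rejects if they are impossible under the prior, or if $p(G_k)\le1-\varepsilon/8$. Otherwise it puts
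$$S(x)=\min\Big\{e^{nr_1},\ \sum_{a\in G_k}\frac{p(a)W(x|a)}{\theta\rho(x)}\Big\}.$$
It then takes $n\lceil e^{nr_1}\rceil$ further runs, without relabeling, and computes the average $\bar S$ of $S$ times the failure indicator. It rejects if $\bar S>\varepsilon/4$, and accepts otherwise. For large $n$, at most $e^{nr}$ runs are used.

Under the prior, the conditional mean of $\bar S$ is at most $\theta_1/\theta$. So the rejection probability is at most $\varepsilon/4+O(1/n)$.

Now let $F_\theta(\varphi)\ge\varepsilon$, and condition on any first $k$ batches that do not cause rejection. Let $\varphi'=\varphi\cdot1\{S=e^{nr_1}\}$. There are two cases.

- If $\sum\rho\varphi'\ge e^{-nr_1}$, then $E\bar S\ge1$.
- Otherwise Lemma 8(i), applied to the nonrandom function $\varphi'$, gives $F_\theta(\varphi')\le\varepsilon/8+\theta_1/\theta$. Hence
$$E\bar S\ge\sum_{a\in G_k}p(a)\frac{T(\varphi-\varphi')(a)}\theta\ge F_\theta(\varphi)-F_\theta(\varphi')-\frac\varepsilon8\ge\frac\varepsilon2.$$

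In both cases $\operatorname{Var}\bar S\le E\bar S/n$, so the acceptance probability is $O(1/n)$.

Finally, tests based on cells and failure indicators form a compact convex set in a finite-dimensional space. For each pair consisting of a model to be accepted and a model to be rejected, the sum of the two error probabilities is affine in the test. We have shown that every finite mixture of these sums can be made at most $\varepsilon$. By the minimax theorem, one test achieves this for all pairs. ∎

### Theorem 2(b)

Mix a maximizer in (2) with a little of the scheme $s\equiv1$, and approximate. This gives a finite convex combination $(c,g)$ of scheme values with $c<\tau$ and $\tau+g-c>r$. Assign these schemes to the $n$ coordinates in the corresponding proportions. Let $q$, $s$ and $Z$ now denote the products over coordinates. Put
$$\iota(u,a)=\log\frac{q(u|a)}{q(u)},\qquad\ell(u,x)=\log\frac{s(u,x)}{q(u)},\qquad z(a)=\log Z(a).$$
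Under $q$, these are sums of independent bounded variables. For a constant $I_0\ge0$ we have $E\iota=nI_0$ and $E(\ell-z)=n(c+I_0)$, up to $O(1)$ rounding terms that play no role below.

Choose $\delta>0$ with $c+2\delta<\tau$ and $\tau+g-c-2\delta>r$. Say that $u$ is *near* $a$ if $\iota(u,a)\ge n(I_0-\delta/2)$. By Hoeffding's inequality, $U$ is near $A$ except with probability $e^{-\delta'n}$, for some $\delta'>0$. Fix $0<\lambda<\min\{\delta/4,\delta'/5\}$, and put
$$\eta=e^{-\delta n},\qquad h=2\theta e^{n(c+\delta+\lambda)},\qquad N=\lceil e^{n(I_0+2\lambda)}\rceil,$$
$$\mathcal C(u)=\{x:\ \ell(u,x)\ge E\ell-\lambda n,\ \ q(x|u)\ge e^{n(g-\lambda)}\rho(x)\}.$$
Then $h<1$ for large $n$, and $\rho(\mathcal C(u))\le e^{-n(g-\lambda)}$.

*The two models.* Let $k$ be a constant to be chosen, and let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $i/k$. The unit mass at $\eta$ and the signed measure with masses $L_i(\eta)$ at $i/k$ have the same moments of orders $0,\dots,k$. Also $L_0(\eta)=1+O(\eta)$, and the other $L_i(\eta)$ are $O(\eta)$.

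Move the negative masses to the other side and normalize. We obtain two laws on $[0,1]$ with equal first $k$ moments. The first gives mass $1-O(\eta)$ to 0. The second is supported on $[\eta,1]$.

Draw $u_1,\dots,u_N$ independently from $q(u)$, and $\xi_1,\dots,\xi_N$ independently from one of the two laws. Set
$$\varphi(x)=1-\prod_j\big(1-h\xi_j1\{x\in\mathcal C(u_j)\}\big).$$

*The first law gives $F_\theta\to0$.* For each $a$, the labels near $a$ have $q$-mass at most $e^{-n(I_0-\delta/2)}$. So the probability that some $u_j$ with $\xi_j\ne0$ is near $a$ is $O(e^{n(2\lambda-\delta/2)})=o(1)$.

Outside a set of boxes of mass $o(1)$ we have $z(a)\le Ez+\lambda n$. For these boxes, (1) gives
$$q(u)W(\mathcal C(u)|a)\le q(u|a)e^{-n(c+I_0-2\lambda)}.$$
Now $T\varphi(a)\le\sum_jh\xi_jW(\mathcal C(u_j)|a)$. Summed over these boxes with weights $p(a)$, the terms with $u_j$ not near $a$ have total expectation
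$$O\big(N\eta h\,e^{-n(c+I_0-2\lambda)}e^{-\delta'n}\big)=O\big(\theta e^{n(5\lambda-\delta')}\big)=o(\theta).$$
Hence $EF_\theta(\varphi)\to0$.

*The second law gives $F_\theta\to1$.* Call $(u,a)$ *good* if $\iota(u,a)\le n(I_0+\lambda)$ and $W(\mathcal C(u)|a)\ge\frac12e^{-n(c+\lambda)}$. By the law of large numbers, with $q$-probability tending to 1 we have
$$\iota(U,A)\le n(I_0+\lambda),\qquad X\in\mathcal C(U),\qquad q(X|U,A)\le e^{n(c+\lambda)}W(X|A).$$
So $(U,A)$ is good with probability tending to 1.

Therefore, outside a set of boxes of mass $o(1)$, the labels good for $a$ have $q$-mass at least $\frac12e^{-n(I_0+\lambda)}$. With probability tending to 1, some $u_j$ is among them. Then $T\varphi(a)\ge\frac12h\eta e^{-n(c+\lambda)}=\theta$.

*The observations are indistinguishable.* Suppose first that a run in cell $x$ fails independently with probability $\varphi(x)$. We can generate its outcome as follows. Each $j$ independently *touches* the run with probability $h1\{x\in\mathcal C(u_j)\}$, and each touch causes a failure with probability $\xi_j$.

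The probability that some $j$ touches more than $k$ runs is at most
$$N\big(e^{nr}he^{-n(g-\lambda)}\big)^{k+1}.$$
The expression in parentheses is exponentially small, so this tends to 0 for a large constant $k$. Condition on the labels, cells and touches, with no $j$ touching more than $k$ runs. The probability of any pattern of failures is then a polynomial of degree at most $k$ in each $\xi_j$. Its mean is the same under both laws.

*Continuous models.* Divide each cell $x$ into many equal subcells, and mark each independently with probability $\varphi(x)$. Let $f$ take a fixed desirable value outside the marked subcells, and a fixed undesirable value on slightly shrunken copies of them. Interpolate continuously in between.

For fixed $n$, let the subdivision become fine and the relative shrinkage tend to 0. The failing fractions converge in probability to $\varphi$, and the law of the runs converges in total variation to the one just considered. A sufficiently fine choice for each $n$ completes the proof. ∎

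### Theorem 3

It suffices to prove $g\le C'c$ for all schemes, with a constant $C'\ge1$, since then $R(\tau)\le C'\tau$. Put $d=E\log(q(X|A)/W(X|A))$. Then $c=d+I(U;X|A)$. For the pignistic design, data processing gives $g\le d+I(U;X)$.

By Pinsker's inequality, there are $d_0,\eta>0$ such that $d\le d_0$ implies $q(x,a)\ge\eta$ whenever $x\subseteq a$. If $d>d_0$, the claim follows because $g$ is bounded. So assume $d\le d_0$.

Write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, which is at most $D(P\|P')$. By (1), $q(u|x,a)=q(u|x)$. Hence
$$I(U;X|A)\ge\eta\sum_{x\subseteq a}\mathsf h^2(q_{U|x},q_{U|a})\ge\frac\eta{2|\mathcal X|}\max_{x,x'}\mathsf h^2(q_{U|x},q_{U|x'}).$$
The last step uses the triangle inequality along a chain of overlapping intervals.

On the other hand, $q(u|x)\le q(u)/q(x)$. Bounding relative entropy by $\chi^2$ and then using convexity, we get
$$I(U;X)\le4\sum_x\mathsf h^2(q_{U|x},q_U)\le4|\mathcal X|\max_{x,x'}\mathsf h^2(q_{U|x},q_{U|x'}).$$
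The two displays prove the claim. ∎

### Proposition 4

Take a model whose failing set is an open subbox of relative volume $\theta$ in every cell. Then $T\varphi\equiv\theta$, so $\underline P=\underline P_\theta=0$. Also
$$E(1-\underline P_M)\le\sum_ap(a)\min\Big\{1,M\theta\prod_i\rho(a_i)\Big\},$$
which tends to 0 by the law of large numbers. ∎

### Theorem 5

Every scheme has $c\le\max_{x\subseteq a}\log(|a|/|x|)$, so the constraint in (2) is inactive. Moreover,
$$g-c=E\log\frac{|X|}{\rho(X)}-GH-I(X;A|U).$$
This gives the upper bound on $R(\tau)$. The schemes $s(u,x)=1\{u=x\}(|x|/\rho(x))^k$ approach it as $k\to\infty$.

The sum in the theorem equals $\max_q\sum_xq(x)\log(|x|/\rho(x))$, where $q$ ranges over the cell probabilities of consistent distributions. The entropy maximizer $q^*$ is uniform within cells. It is positive, because entropy has infinite slope at 0 and the pignistic distribution is positive.

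Taking $q=q^*$ shows that the sum is at least $AU+D(q^*\|\rho)$. For $\rho=q^*$, the first-order condition $\sum_x(q(x)-q^*(x))\log(|x|/q^*(x))\le0$ shows that it equals $AU$. This last argument is Topsøe's minimax principle [14]. ∎

### Corollary 6

If a point of a box has its image outside $B_\alpha$, then all points within distance $\alpha/L$ of it fail. They occupy at least a fraction $(\alpha/L\ell)^n=\theta$ of the box. So $\underline P_\theta$ lies between $\underline P$ and the lower probability of $B_\alpha$. ∎

### Theorem 7

Put $\Lambda=1+\log(|\mathcal X||\mathcal A|)$. For $X\in\mathcal X^m$, $A\in\mathcal A^m$ and a further variable $V$, write
$$\mathrm{TC}(X,A|V)=\sum_iH(X_i,A_i|V)-H(X,A|V)$$
for the conditional total correlation. We first treat one block of inputs.

**LEMMA 9.** *For every $\zeta>0$ there are $\gamma>0$ and an integer $k_*$ such that the following holds for large $m$. Let $(V,X,A)$ have law $\mu(x)\sigma_x(v)K(a|v,x)$, where the factors are the marginal and conditional laws, and $V$ takes at most $e^{m^2}$ values. Then there are functions $J_i(V,X_i)\in\mathcal X$, a function $\kappa(V,X,A)\in\{0,\gamma m,\dots,k_*\gamma m\}$, and for each possible value $k$ of $\kappa$ a list $\mathcal L_k$ of at most $e^{k+\zeta m}$ points of $\mathcal X^m$, such that:*

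*(i) $H(J_i|V,A_i)\le\zeta$ for each $i$.*

*(ii) $E\kappa\le I(X;V)+\sum_iH(J_i|V)+k_*\mathrm{TC}(X,A|V)+\zeta m$.*

*(iii) A fixed rule approximates the measure $\Pr(V=v,A=\cdot\,,\kappa=k)$ using only $k$, the kernel $K(\cdot|v,\cdot)$, the list $\mathcal L_k$, and the numbers $\mu(x),\sigma_x(v)$ for $x\in\mathcal L_k$. The $\ell^1$ errors, summed over $v$ and $k$, are at most $1/m$.*

*Proof. Reference laws.* By rounding, choose a set $\mathcal Q$ of polynomially many (in $m$) positive laws on $\mathcal X\times\mathcal A$, such that every law is pointwise at most $1+1/m$ times a member of $\mathcal Q$.

Fix a small $\eta>0$. For $q_i\in\mathcal Q$, join $x$ and $x'$ if $q_i(x,a)$ and $q_i(x',a)$ are both at least $\eta$ for some $a$. Let $J_i(x)$ be a representative of the connected component of $x$. For a product $q=q_1\otimes\dots\otimes q_m$, put $J(x)=(J_i(x_i))_i$, and write $q(j)=q\{J=j\}$.

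Under $q_i$ conditioned on one component, every function $\chi$ satisfies
$$E\operatorname{Var}(\chi(X_i)|A_i)\ge\frac\eta{2|\mathcal X|^2}\operatorname{Var}\chi(X_i).$$
Indeed, if $\chi$ is not constant there, its values on some joined pair differ by at least $1/|\mathcal X|$ times its range. Thus the maximal correlation of this conditional law is at most some $\varrho<1$ depending only on $\eta$ and $|\mathcal X|$. Choose an integer $d\ge1$ with $1+|\mathcal X|\varrho^{2d}\le e^{\zeta/4}$. Put $\gamma=\zeta/(12d+12)$ and $k_*=\lceil\Lambda/\gamma\rceil$.

*Definition of $\kappa$.* A *candidate* is a pair $(y,q)$, with $y\in\{1,2^{-1},\dots,4^{-m^2}\}$ and $q$ a product as above. For given $v$, it *covers* $(x,a)$ at level $k$ if
$$\sigma_x(v)\le e^ky\,q(J(x)),\qquad\mu(x)\sigma_x(v)\le e^{\gamma m}y\,q(x),\qquad K(a|v,x)\le e^{\gamma m}q(a|x).\tag{9}$$
Its *mass* is the probability that $V=v$ and $(X,A)$ is covered. This is the $\mu$-mean of a function of $x$ with values in $[0,e^ky]$, and it is at most $e^{\gamma m}y$.

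For each level $k$ below the top level $k_*\gamma m$, draw $\lceil e^{k+2\gamma m}\rceil$ independent points from $\mu$. By Bernstein's inequality, an empirical mass errs by more than $y/m$ with probability at most $2\exp(-e^{\gamma m}/3m^2)$. By a union bound, we can fix these *selection lists* so that this never happens, for any candidate or any $v$.

For each $v$ and each such $k$, select a candidate maximizing its empirical mass minus $2y/m$, provided the maximum is positive. Break ties by a fixed order. Then:

- a selected candidate $(y,q)$ has mass at least $y/m$, so $y\le m\Pr(V=v)$;
- for every candidate $(y',q')$, the selected mass (zero if none is selected) is at least the mass of $(y',q')$ minus $3y'/m$.

Let $\kappa$ be the first level whose selected candidate covers $(x,a)$, and the top level if there is none.

*Proof of (i) and (ii).* For each $v$, let $y_v$ be the least permitted value not below $\Pr(V=v)$. Then $\sum_vy_v\le3$. Let $q^v$ be a product of members of $\mathcal Q$ approximating the laws of $(X_i,A_i)$ given $V=v$, and define $J_i(v,\cdot)$ from $q^v$.

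We have $q_i^V(X_i,A_i)\ge\eta$ except with probability $2\eta|\mathcal X||\mathcal A|$. When this holds, $(V,A_i)$ determines $J_i$. Fano's inequality gives (i) for small $\eta$.

Now apply (9) to $(y_v,q^v)$, recalling that the negative part of a log-likelihood ratio has mean at most 1. The variable $\alpha=\log[\sigma_X(V)/(y_Vq^V(J))]$ satisfies
$$E\alpha^+\le I(X;V)+\sum_iH(J_i|V)+2.$$
The means of the positive parts of $\log[\Pr(X|V)/q^V(X)]$ and $\log[K(A|V,X)/q^V(A|X)]$ sum to at most $\mathrm{TC}+3$. So, below the top level,
$$\Pr(\kappa>k)\le\Pr(\alpha>k)+\frac{\mathrm{TC}+3}{\gamma m}+\frac9m.$$
Multiplying by $\gamma m$ and summing over the levels gives (ii).

*Proof of (iii).* Include in $\mathcal L_k$ the selection lists up to level $k$. The rule can then recover all candidates selected up to that level. At the top level, also include all of $\mathcal X^m$, which makes the computation exact.

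Fix a lower level $k$, a value $v$, and the selected candidate $(y,q)$. If none is selected, the measure is zero. Consider the points $x$ satisfying the first two inequalities in (9). Classify them by $j=J(x)$, and by the set of lower levels whose selected candidates also satisfy those two inequalities at $x$. There are at most $2^{k_*}$ classes for each $j$, and the rule can classify every listed point.

Fix a class $\mathcal D$. On it, the event $\kappa=k$ is decided by third inequalities in (9), which the rule can evaluate at every $(x,a)$. Let $K'$ be $K$ multiplied by the indicator of this condition. Put $\bar q=q(\cdot\,|J=j)$ and $\bar y=yq(j)$. For $J(x)=j$, define
$$\Gamma(x,a)=K'(a|x)\sqrt{\bar q(x)/\bar q(a)},\qquad\chi(x)=1_{\mathcal D}(x)\frac{\mu(x)\sigma_x(v)}{\sqrt{\bar q(x)}}.$$
The contribution of the class to the desired measure is $\sqrt{\bar q(a)}\,(\chi\Gamma)(a)$. By Cauchy–Schwarz, it suffices to approximate $\chi\Gamma$ in $\ell^2$. From (9),
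$$\|\chi\|_2\le e^{\gamma m}\bar y,\qquad\chi(x)^2\le e^{k+\gamma m}\bar y^2\mu(x),\qquad0\le\Gamma(x,a)\le e^{\gamma m}\frac{\bar q(x,a)}{\sqrt{\bar q(x)\bar q(a)}}.$$

The last fraction is a tensor product of matrices, each with one singular value 1 and the others at most $\varrho$. Entrywise domination therefore gives $\|\Gamma\|_{\rm op}\le e^{\gamma m}$ and $\operatorname{tr}(\Gamma\Gamma^{\top})^d\le e^{2d\gamma m+\zeta m/4}$. Let $\Pi$ project onto the left singular vectors of $\Gamma$ with singular value above $e^{-2\gamma m}$. Its rank is at most $e^{6d\gamma m+\zeta m/4}$.

Append to $\mathcal L_k$ a further $N=\lceil e^{k+(6d+5)\gamma m+\zeta m/4}\rceil$ independent points from $\mu$, common to all $v$ and all classes. Let $\hat\chi(x)$ be $\chi(x)/\mu(x)$ times the empirical frequency of $x$ among them. Then
$$E\|(\hat\chi-\chi)\Pi\|_2^2\le\frac1N\sum_{x:\mu(x)>0}\frac{\chi(x)^2}{\mu(x)}\Pi(x,x)\le e^{-4\gamma m}\bar y^2.$$
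Hence $E\|\hat\chi\Pi\Gamma-\chi\Gamma\|_2\le2e^{-\gamma m}\bar y$.

Sum over classes, levels and $v$, using $y\le m\Pr(V=v)$. The total expected error is $O(me^{-\gamma m})$, so some choice of lists gives (iii). The lists have the stated sizes. Negative entries of the output may be replaced by zero. ∎

We now prove Theorem 7. Put $\zeta=\epsilon/4$, take $k_*$ from Lemma 9, and let $\delta>0$ be small. Write $Z_i=(X_i,A_i)$.

**Step 1: choice of blocks.** We split the coordinates into a set $*$ of size at most $\delta n$ and ordered blocks $1,\dots,L$, each of size at least a constant times $n$. Subscripts in parentheses refer to blocks, and $\Omega=(\omega,Z_*)$. We claim that the split can be chosen so that
$$\sum_l\mathrm{TC}\big(X_{(l)},A_{(l)}\mid\Omega,A_{(<l)},X_{(>l)}\big)\le7\delta\Lambda n.\tag{10}$$

Put $m_k=\lfloor\delta^kn\rfloor$ and $z_k=m_1-m_k$. For $0\le z<m_1$ and $0\le j\le n-m_1$, consider the entropy of $Z_i$ given $\omega$, the values of $Z$ on $z$ coordinates, of $A$ on $j$ coordinates, and of $X$ on $n-m_1-j$ coordinates. Let $h(z,j)$ be its average over all choices of distinct coordinates.

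This average lies in $[0,\Lambda]$ and is nonincreasing in $z$. So for some $1\le k\le\lceil1/\delta\rceil$, the numbers $\Delta_j=h(z_k,j)-h(z_{k+1},j)$ sum to at most $\delta\Lambda n$. Put $m=m_k$, and choose a residue class modulo $m$ on which $\sum m\Delta_j\le\delta\Lambda n$.

Choose the set $*$ at random with size $z_k$, and order the other coordinates at random. For each $j$ in the residue class, let positions $j+1,\dots,j+m$ form a block. Condition on $\Omega$, on $A$ at all earlier positions, and on $X$ at all later ones. By the chain rule, the mean total correlation of this block is
$$\sum_{e=0}^{m-1}\big[h(z_k,j)-h(z_k+e,j)\big]\le m\Delta_j+m_{k+1}\Lambda.$$
These bounds sum to at most $3\delta\Lambda n$. Fix a choice attaining this bound, and merge the leftover positions at each end into the adjacent block. The two enlarged blocks contribute at most $4m\Lambda\le4\delta\Lambda n$. This proves (10).

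**Step 2: the families.** Let $n_l$ be the size of block $l$. We construct functions $B_l\ge0$ of $(\Omega,X,A_{(\le l)})$, each with boundedly many values, and families $\mathcal F_{l,b}$ of at most $\exp(e^b)$ measures, such that
$$\sum_bE\min_{\ell\in\mathcal F_{l,b}}\big\|Q(A_{(\le l)}=\cdot\,,B_l=b\mid\Omega,X_{(>l)})-\ell\big\|=o(1).\tag{11}$$
For $l=0$, take $B_0=0$ and the family consisting of the unit mass.

Suppose that (11) holds for $l-1$. By the form of $Q$, the law of $A_{(l)}$ given $(\Omega,X,A_{(<l)})$ is proportional to
$$W(x_{(l)}|a_{(l)})\sum_{a_{(>l)}}W(x_{(>l)}|a_{(>l)})\,t(a).$$
It depends on neither $\omega$ nor $X_{(<l)}$. Put $V=(A_{(<l)},B_{l-1})$. Given $(\Omega,X_{(>l)})$, the triple $(V,X_{(l)},A_{(l)})$ thus has a law $\mu(x)\sigma_x(v)K(a|v,x)$ in which $K$ is determined by $(Z_*,X_{(>l)})$. So $K$ has only $e^{O(n)}$ possibilities.

We perturb this law as follows.

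- Round $\mu$ to a probability vector with entries in multiples of $2^{-n^2}$.
- Replace each $\sigma_x(\cdot\,,b')$ by a nearest member of $\mathcal F_{l-1,b'}$.
- Multiply the new $\sigma_x$ by the largest factor in $\{0,1/n,\dots,1\}$ that makes its mass at most 1, and give the missing mass to a dummy value of $V$.

By the induction hypothesis, the perturbed law is on average within $o(1)$ of the true one. Apply Lemma 9 to it, separately for each value of $(\Omega,X_{(>l)})$. Use the resulting functions $\kappa$ and $J_i$ on the true variables, and put
$$B_l=B_{l-1}+\kappa+2\zeta n_l.$$

The measure in (11) is a sum over the boundedly many pairs $(b',k)$ with $b'+k+2\zeta n_l=b$. By Lemma 9(iii), each term is approximated, with average error $o(1)$, from $K$ and at most $e^{k+\zeta n_l}$ records. A record consists of a point $x$, its rounded probability, a scaling factor, and one member of $\mathcal F_{l-1,b'}$. The logarithm of the number of possible outputs is therefore at most
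$$O(n)+\sum_{(b',k)}e^{k+\zeta n_l}\big(O(n^2)+e^{b'}\big)\le e^b.$$
These outputs form $\mathcal F_{l,b}$, and (11) follows.

To remove the conditioning on $Z_*$, take mixtures over its at most $e^{\delta\Lambda n}$ values, with weights rounded to multiples of $2^{-n^2}$. Normalize any resulting measure of mass greater than 1, which at most doubles its error. This gives (3) with $B=B_L+2\delta\Lambda n$.

Put $V_l=(\Omega,X_{(>l)},A_{(<l)},B_{l-1})$ and
$$\Sigma=\sum_l\Big[H(X_{(l)}|\Omega,X_{(>l)})-H(X_{(l)}|V_l)+\sum_{i\in\text{block }l}H(J_i|V_l)\Big].$$
We use the continuity of conditional entropy [2]: a change of $o(1)$ in a joint law changes $H(Y|Y')$ by $o(1)\cdot(1+\log|\mathcal Y|)$, where $\mathcal Y$ is the alphabet of $Y$. Thus Lemma 9(i) holds for the true law up to $o(1)$, and Lemma 9(ii) holds up to $o(n)$. Adding $B_{l-1}$ to the conditioning raises the left side of (10) by at most $O(1)$. Hence
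$$EB\le\Sigma+3\zeta n+(7k_*+2)\delta\Lambda n+o(n).\tag{12}$$

**Step 3: reduction to one input.** Order the coordinates block by block, with the set $*$ last. Let $A_{-i}$ denote all coordinates of $A$ except the $i$th. Define
$$U_i=(\omega,X_{>i},B_{l-1},J_i)\quad\text{for $i$ in block $l$},\qquad U_i=(\omega,X_{>i})\quad\text{for }i\in*.$$

The variable $U_i$ is a function of $(\omega,X,A_{-i})$. So, given $A_{-i}$, the law of $(A_i,U_i,X_i)$ is proportional to $s'(u,x_i)W(x_i|a_i)t(a)$, for an array $s'$ with $\sum_us'(u,x_i)>0$. Since $A$ has the product law $p$, the conditional law of $A_i$ is $p$. This conditional law of the triple is therefore exactly of the form (1).

Averaging these schemes over $i$ and $A_{-i}$ gives a point $(c,g)\in\mathcal S$ with
$$nc=E\log\frac1{W(X|A)}-\sum_iH(X_i|U_i,A),\qquad ng=E\log\frac1{\rho(X)}-\sum_iH(X_i|U_i,A_{-i}).$$

In the first sum, removing $J_i$ from the conditioning raises a term by at most $H(J_i|V_l,A_i)\le\zeta+o(1)$. After applying the chain rule within a block, removing $B_{l-1}$ raises the total for that block by $O(1)$. Thus
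$$\sum_iH(X_i|U_i,A)\ge H(X|\omega,A)-\zeta n-o(n),$$
which gives the first inequality in (4).

For the second sum, note that $(U_i,A_{-i})$ determines $(V_l,J_i)$ when $i$ is in block $l$. Hence
$$H(X_i|U_i,A_{-i})\le H(X_i|V_l,J_i)=H(X_i|V_l)-H(J_i|V_l).$$
Within the block, $\sum_iH(X_i|V_l)\le H(X_{(l)}|V_l)+\mathrm{TC}(X_{(l)},A_{(l)}|V_l)$, by data processing. The coordinates in $*$ contribute at most $H(X_*|\omega)$. By (10) and the chain rule,
$$\sum_iH(X_i|U_i,A_{-i})\le H(X|\omega)-\Sigma+7\delta\Lambda n+O(1).$$
Combining this with (12), we obtain
$$EB+E\log\frac{Q(X|\omega)}{\rho(X)}\le ng+3\zeta n+(7k_*+9)\delta\Lambda n+o(n).$$
Since $k_*$ does not depend on $\delta$, a sufficiently small $\delta$ gives the second inequality in (4). ∎

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity", *IEEE Transactions on Information Theory*, 44, pp. 225–240, 1998.

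[2] R. Alicki and M. Fannes, "Continuity of quantum conditional information", *Journal of Physics A*, 37, pp. L55–L57, 2004.

[3] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling", *Annals of Applied Probability*, 28, pp. 1099–1135, 2018.

[4] A. Decadt, G. de Cooman and J. De Bock, "Monte Carlo estimation for imprecise probabilities: Basic properties", arXiv:1905.09301, 2019.

[5] D. Dubois and H. Prade, "A note on measures of specificity for fuzzy sets", *International Journal of General Systems*, 10, pp. 279–283, 1985.

[6] T.S. Han and S. Verdú, "Approximation theory of output statistics", *IEEE Transactions on Information Theory*, 39, pp. 752–772, 1993.

[7] D. Harmanec and G.J. Klir, "Measuring total uncertainty in Dempster–Shafer theory: A novel approach", *International Journal of General Systems*, 22, pp. 405–419, 1994.

[8] C. Joslyn and J.C. Helton, "Bounds on plausibility and belief of functionally propagated random sets", *Proc. NAFIPS 2002*, pp. 412–417, 2002.

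[9] C. Joslyn and V. Kreinovich, "Convergence properties of an interval probabilistic approach to system reliability estimation", *International Journal of General Systems*, 34, pp. 465–482, 2005.

[10] G.J. Klir, *Uncertainty and Information: Foundations of Generalized Information Theory*, Wiley, 2006.

[11] N. Linial, Y. Mansour and N. Nisan, "Constant depth circuits, Fourier transform, and learnability", *Journal of the ACM*, 40, pp. 607–620, 1993.

[12] A. Montanari, "Estimating random variables from random sparse observations", *European Transactions on Telecommunications*, 19, pp. 385–403, 2008.

[13] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem", *SIAM Journal on Computing*, 39, pp. 813–842, 2009.

[14] F. Topsøe, "Information-theoretical optimization techniques", *Kybernetika*, 15, pp. 8–27, 1979.

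[15] M.C.M. Troffaes, "Imprecise Monte Carlo simulation and iterative importance sampling for the estimation of lower previsions", *International Journal of Approximate Reasoning*, 101, pp. 31–48, 2018.

[16] Y.G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy", *Annals of Statistics*, 13, pp. 768–774, 1985.
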